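# Universal Consistency and Relative Bias of the KSG Mutual Information Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-nearest neighbour mutual information estimator of Kraskov, Stögbauer and Grassberger (KSG) without regularity assumptions. We prove that, when ties are broken by noise of vanishing amplitude, it converges almost surely to the mutual information $I$ for *every* distribution, provided that $k/n\to0$. The number $k$ may be fixed, the distribution may have atoms and singular parts, and $I$ may be infinite. We also settle, for this estimator, the questions that Kraskov et al. raised about the relative bias near independence. The bias is at most $I+C\sqrt I$ for all $n$ and $k$, and the square root cannot be improved. Along a smooth family of distributions, the relative bias stays bounded exactly when one explicit coefficient vanishes. All these results follow from an exact formula for the mean of the estimator.

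## 1 Introduction

The KSG estimator (Kraskov et al., 2004) is a standard nonparametric estimator of mutual information. It is used for feature selection and independent component analysis, and it underlies nearest neighbour methods for conditional dependence (Frenzel and Pompe, 2007; Runge, 2018).

For each of $n$ observations, the estimator finds the distance to the $k$-th nearest neighbour in the joint space, and counts the observations within that distance in each marginal space. In practice $k$ is a small constant, and ties are broken by adding a little noise. The estimator is then applied to continuous, rounded and mixed data alike.

The available theory covers much less. For fixed $k$, Gao et al. (2018) prove consistency for smooth joint densities, and Zhao and Lai (2020) obtain rates under bounded Hessians and tail conditions. See also Gorle and Weissman (2026) for a recent analysis of the bias. For mixtures of discrete and continuous variables, Gao et al. (2017) and Mesner and Shalizi (2021) modify the estimator, and their guarantees need $k\to\infty$ and further conditions on the distribution. It is not evident that all conditions can be removed. For instance, the related Kozachenko–Leonenko entropy estimator needs a tail condition to be consistent in mean (Devroye and Györfi, 2022).

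A second open question concerns weak dependence. On numerical evidence, Kraskov et al. (2004, Eq. 12) tentatively conjectured that the bias divided by $I$ stays bounded as the variables approach independence. They further proposed (their Eq. 33) that, along many but not all smooth families, the mean divided by $I$ has a limit, and that this limit tends to one as $n\to\infty$. They left open which families have this property.

This paper answers both questions.

- *The KSG estimator is strongly consistent for every distribution*, for any $k=o(n)$ and any positive noise amplitudes tending to zero (Theorem 2).
- Its bias is at most $I+C\sqrt I$, where $C$ depends only on the normed spaces (Theorem 3). The square root is attained, so the conjectured bound on the relative bias is false (Theorem 5).
- Along a smooth family with parameter $\theta$, the mean is $a_n\theta+c_nI+o(I)$, and $c_n\to1$ for fixed $k$ (Theorem 4). The missing criterion is therefore $a_n=0$. It holds for correlated Gaussians.

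Section 2 fixes the notation, and Section 3 derives the formula for the mean. Sections 4 and 5 treat consistency and relative bias. Section 6 discusses the conditions, and Section 7 concludes.

## 2 Mutual Information and the KSG Estimator

Equip $\mathbb R^p$ and $\mathbb R^q$ with arbitrary norms, and put $\|z\|:=\max(\|x\|,\|y\|)$ for $z=(x,y)$. Closed balls are denoted by $B(z,t)$. Let $Z=(X,Y)$ have a Borel law $P$ with marginals $\mu$ and $\nu$, and let $Q:=\mu\otimes\nu$. The mutual information is
$$
I(P):=\mathrm{KL}(P\|Q)=\sup_\varphi\big\{\mathbb E_P\varphi-\log\mathbb E_Qe^{\varphi}\big\}\in[0,\infty].\tag{1}
$$
This is the Donsker–Varadhan formula (e.g., Dupuis and Ellis, 1997, Lemma 1.4.3). The supremum is the same over bounded measurable, bounded continuous or, by approximation, bounded Lipschitz functions.

### 2.1 The KSG Estimator

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $1\le k\le n-1$. Let $\varepsilon_i$ be the $k$-th smallest of the distances $\|Z_j-Z_i\|$, $j\ne i$. Put
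$$
n_{X,i}:=\#\{j\neq i:\|X_j-X_i\|<\varepsilon_i\},
$$
and define $n_{Y,i}$ likewise. With $\psi$ the digamma function, the estimator is
$$
\hat I_n:=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i:=\psi(k)+\psi(n)-\psi(n_{X,i}+1)-\psi(n_{Y,i}+1).
$$
This is the first of the two estimators of Kraskov et al. (2004), and the only one we consider. It is meant for data without ties.

**Assumption 1 (No ties).** The marginals $\mu$ and $\nu$ give zero mass to every sphere and every point.

The assumption holds if both marginals have densities, even when $P$ is singular. It implies that, almost surely, both counts lie between $k-1$ and $n-1$, so
$$
|\xi_i|\le\psi(n)-\psi(k)\le1+\log(n/k).\tag{2}
$$

For a general $P$, we follow the advice of Kraskov et al. (2004, Section III.A) and compute $\hat I_n$ from the perturbed data
$$
Z_i+\sigma_nW_i,\qquad i=1,\dots,n.\tag{3}
$$
Here the $W_i$ are i.i.d. copies of $W=(U,V)$, independent of the data, and $U\in\mathbb R^p$ and $V\in\mathbb R^q$ are independent and have densities. If $\sigma_n>0$, the perturbed law satisfies Assumption 1.

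### 2.2 Two Geometric Facts

There is a constant $\gamma\ge1$, depending only on the normed spaces, such that the following hold in each of $\mathbb R^p$, $\mathbb R^q$ and $\mathbb R^{p+q}$.

*Maximal inequality.* For a probability measure $\pi$, a finite measure $\lambda$ and $z$ in the support of $\pi$, let $\mathcal M_\pi\lambda(z):=\sup_{t>0}\lambda(B(z,t))/\pi(B(z,t))$. Then
$$
\pi\{\mathcal M_\pi\lambda>s\}\le\gamma\|\lambda\|/s\qquad(s>0),\tag{4}
$$
where $\|\lambda\|$ is the total mass. If $g\in L^2(\pi)$, then $\mathcal M_\pi(|g|\pi)\in L^2(\pi)$. Moreover, $\pi$-almost every $z$ is a Lebesgue point of $g$: the $\pi$-average of $|g-g(z)|$ over $B(z,t)$ tends to zero with $t$. These are standard consequences of the Besicovitch covering theorem (Mattila, 1995, Chapter 2), which holds for every norm (Füredi and Loeb, 1994).

*Stone's lemma* (Stone, 1977). In a finite set without distance ties, a point $v$ is among the $j$ nearest neighbours of at most $\gamma j$ points. To see this for a general norm, cover the unit sphere by at most $\gamma$ sets of diameter less than one, and form the corresponding cones with apex $v$. Of two points in one cone, the one farther from $v$ is closer to the other point than to $v$. So each cone contains at most $j$ of the points in question.

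## 3 Exact Mean of the KSG Estimator

Assumption 1 is in force throughout this section. Fix any $z=(x,y)$ and write $m:=n-1$. Let $M(z)$ be the mean of $\xi_1$ when $Z_1=z$ and the other $m$ points are i.i.d. from $P$. Thus $\mathbb E\hat I_n=\int M\,dP$.

With $\rho_X:=\|X-x\|$ and $\rho_Y:=\|Y-y\|$, define the continuous functions
$$
F(t):=P(\rho_X\le t),\qquad G(t):=P(\rho_Y\le t),\qquad H(t):=P(B(z,t)),
$$
$$
H_X(t):=P(\rho_Y\le\rho_X\le t),\qquad H_Y(t):=P(\rho_X\le\rho_Y\le t).
$$
Integrals in $t$ run over $\{t:H(t)>0\}$. On that set, let
$$
L(z,t):=\log\frac{H(t)}{F(t)G(t)}=\log\frac{P(B(z,t))}{Q(B(z,t))}.
$$

Let $\beta(h):=m\binom{m-1}{k-1}h^{k-1}(1-h)^{m-k}$ be the $\mathrm{Beta}(k,n-k)$ density, which is the density of $H(\varepsilon_1)$. For $0<h\le u\le1$, let $K\sim\mathrm{Bin}\big(m-k,\frac{u-h}{1-h}\big)$, and define the polynomial
$$
w(u,h):=\beta(h)\,\mathbb E\frac1{k+K}=m\binom{m-1}{k-1}h^{k-1}\int_0^1s^{k-1}\big(1-(1-s)u-sh\big)^{m-k}\,ds.\tag{5}
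$$

We will write most of $M(z)$ as the integral of a total derivative. Throw $m$ independent uniform points into $[0,1]$, let $N_v$ be the number in $[0,v]$, and put
$$
\Phi(u,h):=\mathbb E\big[\big(\psi(N_u+1)-\psi(n)-\log u\big)\mathbf 1\{N_h\ge k\}\big].
$$
Its derivative comes from a leave-one-out count: *after a point inside an interval is left out, $k$ points remain there exactly when the full sample had $k+1$.* The same shift from $k$ to $k+1$ gives the leave-one-out formula for nearest neighbour regression in Kanagawa (2024).

**Lemma 1.** *We have*
$$
\partial_h\Phi=\beta(h)\big(\mathbb E\psi(k+K+1)-\psi(n)-\log u\big),\qquad
-u\,\partial_u\Phi=\mathbb E\Big[\frac k{N_u}\mathbf 1\{N_h=k\}\Big]=h\,w(u,h).
$$

*Proof.* Let primes denote counts among $m-1$ points. Differentiating the trinomial probabilities and using $\psi(j+1)-\psi(j)=1/j$ gives
$$
\partial_h\Phi=m\,\mathbb E\big[\big(\psi(N'_u+2)-\psi(n)-\log u\big)\mathbf 1\{N_h'=k-1\}\big],
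$$
$$
u\,\partial_u\Phi=mu\,\mathbb E\Big[\frac{\mathbf 1\{N'_h\ge k\}}{N'_u+1}\Big]-\Pr(N_h\ge k).\tag{6}
$$
We have $m\Pr(N'_h=k-1)=\beta(h)$, and given this event $N_u'$ has the law of $k-1+K$. This proves the first identity.

The first term on the right of (6) is the expectation of
$$
\sum_{j:\ \text{point } j\text{ lies in }[0,u]}\frac{\mathbf 1\{\text{at least }k\text{ of the other points lie in }[0,h]\}}{N_u}.
$$
This sum is $1$ if $N_h\ge k+1$, is $1-k/N_u$ if $N_h=k$, and is $0$ otherwise. Hence $-u\,\partial_u\Phi=\mathbb E[(k/N_u)\mathbf 1\{N_h=k\}]$. Finally, $k\Pr(N_h=k)=h\beta(h)$, and given $N_h=k$ the count $N_u$ has the law of $k+K$. ∎

**Theorem 1.** *Under Assumption 1, for every $z$,*
$$
M(z)=\int\beta(H)\,L(z,t)\,dH+R_X(z)+R_Y(z),\tag{7}
$$
*where*
$$
R_X(z):=\int w(F,H)\Big(dH_X-\frac HF\,dF\Big),\qquad R_Y(z):=\int w(G,H)\Big(dH_Y-\frac HG\,dG\Big).
$$

*Proof.* The $k$-th neighbour of $z$ falls in $dz'$ with probability $\beta(H(t))P(dz')$, where $t=\|z'-z\|$. Given its position, the $k-1$ closer points all contribute to $n_{X,1}$. The $m-k$ farther points contribute $K$, with $(u,h)=(F(t),H(t))$. The $k$-th neighbour itself contributes one, unless it has $\rho_Y\le\rho_X$. Therefore
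$$
\mathbb E\psi(n_{X,1}+1)=\int\beta(H)\,\mathbb E\psi(k+K+1)\,dH-\int w(F,H)\,dH_X.\tag{8}
$$

The function $t\mapsto\Phi(F(t),H(t))$ tends to zero at both ends of the range. Indeed, $\Phi(1,1)=0$, and $\Phi(u,h)=O(h\log(1/h))$ as $h\to0$, uniformly in $u\in[h,1]$. The chain rule for continuous functions of bounded variation and Lemma 1 give
$$
\int\partial_h\Phi\,dH=-\int\partial_u\Phi\,dF=\int w(F,H)\frac HF\,dF.
$$
Substituting the first identity of Lemma 1 in (8), we obtain
$$
\mathbb E\psi(n_{X,1}+1)=\psi(n)+\int\beta(H)\log F\,dH-R_X(z).
$$
The analogous identity holds for $Y$. Since $\int\beta(H)\log H\,dH=\psi(k)-\psi(n)$, (7) follows. ∎

**Corollary 1.** *Under Assumption 1, if $P=Q$, then $M(z)=0$ for every $z$.*

*Proof.* In this case $H=FG$, $dH_X=G\,dF$ and $dH_Y=F\,dG$. ∎

Kraskov et al. (2004) conjectured this exactness under independence, and we use it as a tool in Section 5. For dependent variables, we need to know that $R_X$ and $R_Y$ are small whenever $P$ is locally close to a multiple of $Q$.

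**Lemma 2.** *Let $z$ be in the support of $P$. The following hold for $R_X$, and likewise for $R_Y$.*

*(a) $|R_X(z)|\le2$.*

*(b) Let $c,T>0$ and $0\le\eta\le1/2$. Suppose that*
$$
|P-cQ|(B(z,t))\le\eta\,c\,Q(B(z,t))\quad\text{for all }t\le T.\tag{9}
$$
*Then*
$$
|R_X(z)|\le7\eta+\Pr\big(\mathrm{Bin}(m,H(T))\le k\big)\Big(1+\log\frac1{H(T)}\Big).
$$
*If (9) holds for all $t$, then $|R_X(z)|\le7\eta$.*

*Proof.* (a) Since $w(u,h)\le\beta(h)/k$, we have $0\le\int w\,dH_X\le1/k$. By Lemma 1,
$$
0\le\int w\,\frac HF\,dF\le\sum_{j=k}^m\frac kj\int_0^1\Pr(N_u=j)\frac{du}u=\sum_{j=k}^m\frac k{j^2}\le2.
$$

(b) Put $D(t):=|P-cQ|(B(z,t))$ and $J:=cFG$. As measures in $t$,
$$
|dH_X-cG\,dF|\le dD,\qquad cG\,dF\le dJ\le dH+dD.
$$
On $(0,T]$ we have $|H-J|\le D\le\eta J$. Hence $D\le2\eta H$ there, and
$$
\Big|dH_X-\frac HF\,dF\Big|\le dD+\eta\,cG\,dF\le\tfrac32\,dD+\eta\,dH.
$$

Let $\beta^*(h):=\sup_{v\ge h}\beta(v)$. The density $\beta$ is unimodal and $h\beta(h)=k\Pr(N_h=k)\le k$, so $\int_0^1\beta^*\le k+1$. For each $s$, the set $\{t\le T:\beta^*(H(t))>s\}$ is an initial interval. As $D\le2\eta H$, its $dD$-measure is at most $2\eta$ times the length of $\{\beta^*>s\}$. Integrating over $s$ gives $\int_0^T\beta(H)\,dD\le2\eta(k+1)$. So the range $t\le T$ contributes at most $(3\eta(k+1)+\eta)/k\le7\eta$ to $|R_X|$.

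Let $\tau:=\Pr(\mathrm{Bin}(m,H(T))\le k)$. Over the range $t>T$ we have $\int w\,dH_X\le\int_{H(T)}^1\beta\le\tau$. Also $Hw\le\tau$ there by Lemma 1, so $\int wH\,dF/F\le\tau\log(1/F(T))\le\tau\log(1/H(T))$. ∎

Neither bound requires the marginal counts to be large. This is what allows atoms together with a fixed $k$.

## 4 Universal Consistency of the KSG Estimator

Let $P$ now be arbitrary. Throughout this section we assume that
$$
k=k_n\ \text{satisfies}\ k_n/n\to0,\qquad\sigma_n\to0,\tag{10}
$$
where $\sigma_n>0$. If $P$ satisfies Assumption 1, we also allow $\sigma_n=0$.

Let $P_n$ be the law of the perturbed data (3), and let $Q_n$ be the product of its marginals. In the proofs, $Z_i$ denotes a perturbed observation, and $F,G,H,L,R_X,R_Y$ refer to $P_n$. Let $\ell_n^-(z)$ and $\ell_n^+(z)$ be the infimum and supremum of $L(z,t)$ over
$$
\mathcal T_n(z):=\big\{t:\ n^{-2}\le H(t)\le\sqrt{k/n}\big\}.
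$$
Since $H\le F,G\le1$, we have $|\ell_n^\pm|\le2\log n$.

We first treat the means. Maximal functions have been used for a similar purpose in entropy estimation (Bulinski and Dimitrov, 2019; Devroye and Györfi, 2022). Here the law changes with $n$, so it matters that the constant in (4) does not depend on it.

**Lemma 3.** *Under (10), each of $\mathbb E\hat I_n$, $\mathbb E\ell_n^-(Z_1)$ and $\mathbb E\ell_n^+(Z_1)$ tends to $I(P)$.*

*Proof.* **Step 1: the radii shrink.** We have $P_n\to P$ and $Q_n\to Q$ weakly, so $(P_n)$ is tight. Fix $T>0$. If a compact set is covered by $j$ sets of diameter at most $T$, then its points with $P_n(B(z,T))\le h$ have total $P_n$-mass at most $jh$. Hence
$$
\lim_{h\to0}\ \sup_nP_n\{z:P_n(B(z,T))\le h\}=0.\tag{11}
$$
Also $\mathbb EH(\varepsilon_1)=k/n\to0$. So, with probability tending to one, $\varepsilon_1\le T$ and $\mathcal T_n(Z_1)\subset(0,T]$.

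Below, $\ell_n$ stands for any one of $\ell_n^-(Z_1)$, $\ell_n^+(Z_1)$ and $L(Z_1,\varepsilon_1)$. By Theorem 1,
$$
\mathbb E\hat I_n=\mathbb EL(Z_1,\varepsilon_1)+\mathbb E\big[R_X(Z_1)+R_Y(Z_1)\big].\tag{12}
$$

**Step 2: the case $I(P)=\infty$.** Let $\varphi$ be bounded and Lipschitz with $\mathbb E_Qe^\varphi=1$. Put $\lambda_n:=e^\varphi Q_n$, which has mass at most $2$ for large $n$. For every $t$,
$$
L(z,t)\ge\inf_{B(z,t)}\varphi-\log^+\mathcal M_{P_n}\lambda_n(z).
$$
By (4), the $P_n$-mean of the last logarithm is at most $\int_0^\infty2\gamma e^{-s}ds=2\gamma$. Step 1 then gives $\liminf\mathbb E\ell_n\ge\mathbb E_P\varphi-2\gamma$. By (1), $\mathbb E\ell_n\to\infty$. Lemma 2(a) and (12) give $\mathbb E\hat I_n\to\infty$.

**Step 3: local approximation when $I(P)<\infty$.** Let $r:=dP/dQ$ and $r_n:=dP_n/dQ_n$. If $Z\sim Q$ is independent of $W$, then $Z+\sigma_nW\sim Q_n$ and
$$
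r_n(Z+\sigma_nW)=\mathbb E[r(Z)\mid Z+\sigma_nW].\tag{13}
$$
By Jensen's inequality, $I(P_n)\le I(P)$, and both $r_n$ and $r_n\log^+r_n$ are uniformly integrable under $Q_n$. Formula (1) gives $\liminf I(P_n)\ge I(P)$. Thus $I(P_n)\to I(P)$.

Fix $\eta\in(0,1/2]$ and $\delta>0$. We claim that there is $T>0$ such that, for all large $n$, condition (9) for $(P_n,Q_n)$ holds with $c=r_n(z)$ outside a set of $P_n$-measure at most $\delta$.

Put $s:=\eta\delta/6$. For a number $\delta'>0$ chosen below, take a bounded Lipschitz $\varphi$ with $\|r-\varphi\|_{L^1(Q)}<\delta'$. By (13), for large $n$,
$$
\|r_n-\varphi\|_{L^1(Q_n)}\le\mathbb E|r(Z)-\varphi(Z+\sigma_nW)|<\delta'.
$$
Choose $T$ with $T\,\mathrm{Lip}(\varphi)\le s$. For $t\le T$, the $Q_n$-average of $|r_n-r_n(z)|$ over $B(z,t)$ is at most
$$
\mathcal M_{Q_n}\big(|r_n-\varphi|Q_n\big)(z)+s+|r_n(z)-\varphi(z)|.
$$
By (4) and Markov's inequality, this is at most $3s$ outside a set of $Q_n$-measure at most $(\gamma+1)\delta'/s$. By uniform integrability of $r_n$, we can choose $\delta'$ so that every such set has $P_n$-measure at most $\delta/2$, for all $n$. Finally, $P_n(\eta r_n\le3s)\le3s/\eta=\delta/2$. This proves the claim.

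**Step 4: conclusion when $I(P)<\infty$.** Where the claim applies, $|L(z,t)-\log r_n(z)|\le2\eta$ for all $t\le T$. With Step 1, this shows that $\ell_n-\log r_n(Z_1)\to0$ in probability. The claim, Lemma 2(b) and (11) show that $R_X(Z_1)$ and $R_Y(Z_1)$ tend to zero in probability. By Lemma 2(a), they also tend to zero in mean.

It remains to check uniform integrability. The variables $\log r_n$ are uniformly integrable under $P_n$, by Step 3 and because $P_n(\log r_n<-s)\le e^{-s}$. By (4), $P_n(\inf_tL<-s)\le\gamma e^{-s}$, and
$$
P_n\big(\sup_tL>s\big)\le P_n(r_n>e^{s/2})+e^{s/2}Q_n(\mathcal M_{Q_n}P_n>e^s)\le P_n(\log r_n>s/2)+\gamma e^{-s/2}.
$$
So the $\ell_n$ are uniformly integrable too, and $\mathbb E\ell_n-I(P_n)\to0$. Equation (12) completes the proof. ∎

We now turn to the fluctuations. For small $k$ we count the terms affected by one observation, as in the variance bounds of Gao et al. (2017, 2018).

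**Theorem 2 (Universal consistency).** *Let $P$ be any Borel law on $\mathbb R^p\times\mathbb R^q$. Under (10), $\hat I_n\to I(P)$ almost surely. If $I(P)<\infty$, then also $\mathbb E(\hat I_n-I(P))^2\to0$.*

*Proof.* Fix $s>0$ and let $n$ be large.

**Case $k\le n^{1/4}$.** Insert $Z_n$ into the sample $Z_1,\dots,Z_{n-1}$, and consider the change in $\sum_i\psi(n_{X,i}+1)$. The new term is $O(\log n)$. By Stone's lemma, at most $\gamma k$ radii change, and each of their terms changes by at most $1+\log n$.

Any other term either stays the same or increases by $1/n_{X,i}$, where $n_{X,i}$ is the new count. In the latter event, $n_{X,i}$ is at least the rank of $X_n$ among the neighbours of $X_i$. At most $\gamma j$ of these ranks are at most $j$, so the increases sum to at most $\gamma(1+\log n)$.

The same holds for $Y$. So replacing one observation by an independent copy changes $\hat I_n$ by $O(k\log n/n)$ almost surely. The Azuma–Hoeffding inequality gives
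$$
\Pr\big(|\hat I_n-\mathbb E\hat I_n|>s\big)\le2\exp\big(-cs^2\sqrt n/\log^2n\big),
$$
where $c>0$ depends only on $\gamma$.

**Case $k>n^{1/4}$.** Given $Z_i$, take $z=Z_i$ in the definitions of $F$, $G$ and $H$. Each of the families $F(\|X_j-X_i\|)$, $G(\|Y_j-Y_i\|)$ and $H(\|Z_j-Z_i\|)$, $j\ne i$, is then an i.i.d. uniform sample. Define its $n$-th order statistic to be $1$.

By Chernoff's bound and a union bound, the following event has probability at least $1-6n^2\exp(-c_sn^{1/4})$, for some $c_s>0$. For all $i$ and all $l\ge k-1$, the $l$-th order statistic of each family lies in $[e^{-s}l/n,\ e^sl/n]$.

Now $H(\varepsilon_i)$ is the $k$-th order statistic of its family. The number $F(\varepsilon_i)$ lies between the order statistics of ranks $n_{X,i}\ge k-1$ and $n_{X,i}+1$, and similarly for $G(\varepsilon_i)$. Since $\psi(l)=\log l+O(1/l)$, the event implies that $\varepsilon_i\in\mathcal T_n(Z_i)$ and $|\xi_i-L(Z_i,\varepsilon_i)|\le4s$ for all $i$. Thus
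$$
\frac1n\sum_i\ell^-_n(Z_i)-4s\le\hat I_n\le\frac1n\sum_i\ell^+_n(Z_i)+4s.
$$
Each average has i.i.d. terms bounded by $2\log n$. By Hoeffding's inequality, it is within $s$ of its mean except with probability $2\exp(-ns^2/(8\log^2n))$.

In both cases the exceptional probability is eventually below $\exp(-n^{1/5})$. Lemma 3 and the Borel–Cantelli lemma give almost sure convergence. The same bound and (2) give convergence in mean square when $I(P)<\infty$. ∎

## 5 Relative Bias near Independence

We return to unperturbed data under Assumption 1.

### 5.1 A Bound for All Sample Sizes

**Theorem 3.** *Under Assumption 1, for all $1\le k<n$ and $I:=I(P)<\infty$,*
$$
|\mathbb E\hat I_n-I|\le I+132\sqrt{\gamma I}.
$$

*Proof.* Let $r:=dP/dQ$ and $\lambda:=(\sqrt r-1)^2Q$. Then $\|\lambda\|=2-2\mathbb E_Pr^{-1/2}\le I$. For $\pi\in\{P,Q\}$, put $\zeta_\pi:=(\mathcal M_\pi\lambda)^{1/2}$. By (4),
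$$
\mathbb E_\pi\zeta_\pi\le\int_0^\infty\min(1,\gamma I/s^2)\,ds=2\sqrt{\gamma I}.
$$
We have $|r-1|=(\sqrt r-1)^2+2|\sqrt r-1|\min(1,\sqrt r)$. So the Cauchy–Schwarz inequality gives, for every ball $B$ centred at $z$,
$$
|P-Q|(B)\le\big(\zeta_\pi(z)^2+2\zeta_\pi(z)\big)\pi(B).\tag{14}
$$
It follows that $-2\zeta_P(z)\le L(z,t)\le2\log(1+\zeta_Q(z))$. By (1) and monotone convergence, $\mathbb E_P\log(1+\zeta_Q)\le I+\mathbb E_Q\zeta_Q$. Hence
$$
-4\sqrt{\gamma I}\le\mathbb EL(Z_1,\varepsilon_1)\le2I+4\sqrt{\gamma I}.
$$

If $\zeta_P(z)\le1/9$, then (14) gives $|P-Q|(B)\le3\zeta_PP(B)\le\frac92\zeta_PQ(B)$. Lemma 2(b) with $c=1$ then yields $|R_X|\le32\zeta_P$. If $\zeta_P(z)>1/9$, the same bound follows from Lemma 2(a). Thus $\mathbb E_P(|R_X|+|R_Y|)\le128\sqrt{\gamma I}$, and Theorem 1 completes the proof. ∎

Near independence the bias is therefore $O(\sqrt I)$, uniformly in $n$, $k$ and the marginals. The conjecture of Kraskov et al. asks for $O(I)$. We next determine when this holds along a smooth family.

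### 5.2 Smooth Families

Let $Q=\mu\otimes\nu$ satisfy Assumption 1. For real $\theta$ near zero, let $P_\theta=f_\theta Q$ be probability measures with
$$
f_\theta=1+\theta g+\theta^2\tilde g+o(\theta^2)\quad\text{in }L^2(Q).\tag{15}
$$
The marginals may vary with $\theta$. Both $g$ and $\tilde g$ have mean zero under $Q$. Write
$$
g_X(x):=\int g(x,y)\,\nu(dy),\qquad g_Y(y):=\int g(x,y)\,\mu(dx),\qquad g^\circ:=g-g_X-g_Y,
$$
and use the same notation for $\tilde g$.

**Theorem 4.** *Assume (15) with $g^\circ\ne0$, and fix $k$. For each $n>k$ there is a number $c_n$ such that, as $\theta\to0$,*
$$
\mathbb E_\theta\hat I_n=a_n\theta+c_nI(P_\theta)+o(\theta^2),\qquad I(P_\theta)=\tfrac12\|g^\circ\|_2^2\,\theta^2+o(\theta^2),
$$
*where $a_n:=n\,\mathbb E_Q[\hat I_n\,g^\circ(Z_1)]$. Moreover, $a_n\to0$ and $c_n\to1$ as $n\to\infty$.*

*In particular, $\mathbb E_\theta\hat I_n/I(P_\theta)$ stays bounded as $\theta\to0$ if and only if $a_n=0$, and it then tends to $c_n$.*

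*Proof.* **Step 1: expansions for fixed $n$.** The function $\chi(v):=((1+v)\log(1+v)-v)/v^2$ is bounded and continuous on $[-1,\infty)$, with $\chi(0)=1/2$. So
$$
\mathrm{KL}(P_\theta\|Q)=\int(f_\theta-1)^2\chi(f_\theta-1)\,dQ=\tfrac12\|g\|_2^2\,\theta^2+o(\theta^2).
$$
Subtracting the analogous divergences of the two marginals gives the expansion of $I(P_\theta)$.

For complex $\theta$, let $s_\theta:=1+\theta g+\theta^2\tilde g$, and let $S_\theta:=s_\theta Q$, a complex measure of total mass one. Denote its marginal densities by $s^X_\theta$ and $s_\theta^Y$. Let $M_n(z,\theta)$ be the integral of $\xi_1$ against $S_\theta^{\otimes m}$, with $Z_1=z$ fixed. This is a polynomial in $\theta$, and its constant term vanishes by Corollary 1:
$$
M_n(z,\theta)=\alpha_n(z)\theta+\tilde\alpha_n(z)\theta^2+\cdots.
$$
Since $\xi_1$ is bounded, for real $\theta$ we have
$$
\mathbb E_\theta\hat I_n=\theta\int\alpha_n\,dQ+\theta^2b_n+o(\theta^2),\qquad b_n:=\int(\tilde\alpha_n+g\alpha_n)\,dQ.
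$$

Direct differentiation shows that the linear coefficient also equals $n\,\mathbb E_Q[\hat I_n\,g(Z_1)]$. If $v(x)$ is bounded and has mean zero, then $(1+\theta v)Q$ is a product law for small real $\theta$. Corollary 1 then gives $\mathbb E_Q[\hat I_n\,v(X_1)]=0$. By approximation this holds for $v=g_X$, and likewise for $g_Y$. So the linear coefficient is $a_n$. Put $c_n:=2b_n/\|g^\circ\|_2^2$.

**Step 2: the formula for complex $\theta$.** Let $\Lambda(z)$ be $1$ plus the sum of six maximal functions: those of $|g|,|\tilde g|$ under $Q$, of $|g_X|,|\tilde g_X|$ under $\mu$, and of $|g_Y|,|\tilde g_Y|$ under $\nu$. Then $\Lambda\in L^2(Q)$. Almost every $z$ lies in the support of $Q$, has $\Lambda(z)<\infty$, and is a Lebesgue point of all six functions. Fix such a $z$, and let $|\theta|\le1/(4\Lambda(z))$.

Define $F,G,H,H_X,H_Y$ from $S_\theta$, and use the subscript $0$ for $\theta=0$. On $(0,t]$, the total variations of $F-F_0$, $G-G_0$ and $H-H_0$ are at most $F_0(t)/4$, $G_0(t)/4$ and $H_0(t)/4$. In particular, $F$, $G$ and $H$ have positive real parts.

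Formula (7) remains valid for $M_n(z,\theta)$, with $L=\log H-\log F-\log G$ and principal logarithms. Indeed, (8) is an application of Fubini's theorem with polynomial integrands, and ties are null because $S_\theta\ll Q$. Lemma 1 extends to $\operatorname{Re}u>0$ by analytic continuation. The boundary terms still vanish, because $\Phi$ is $h$ times a polynomial in $u$, $h$ and $\log u$. Lastly, $\int\beta(H)\,dH$ and $\int\beta(H)\log H\,dH$ depend only on the endpoints $0$ and $1$ of the path $H$.

**Step 3: convergence on the disc.** Let $\ell(z,\theta):=\log s_\theta(z)-\log s^X_\theta(x)-\log s^Y_\theta(y)$. Then $L$ is bounded by an absolute constant, and $L\to\ell$ as $t\to0$.

For $0\le s\le1$ we have $|1-(1-s)F-sH|\le1-\frac34H_0$, and likewise with $G$. So (5) gives
$$
|\beta(H)|+|w(F,H)|+|w(G,H)|\le C_k\,n(nH_0)^{k-1}e^{-3nH_0/4}\le C_k'\,n\,e^{-nH_0/2}.
$$
Let $A(t)$ be the sum of the total variations on $(0,t]$ of the three measures
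$$
(L-\ell)\,dH,\qquad dH_X-\frac HF\,dF,\qquad dH_Y-\frac HG\,dG.
$$
It does not depend on $n$. We have $|H/F|\le\frac53G_0$, $|H/G|\le\frac53F_0$ and $|S_\theta|(B(z,t))\le\frac54H_0(t)$. With the variation bounds of Step 2, this gives $A(t)\le CH_0(t)$ for an absolute constant $C$.

Moreover, $A(t)=o(H_0(t))$ as $t\to0$. This is clear for the first measure. For the second, the Lebesgue point property gives three facts:

- $dH_X-s_\theta(z)G_0\,dF_0$ has variation $o(H_0(t))$ on $(0,t]$;
- $dF-s_\theta^X(x)\,dF_0$ has variation $o(F_0(t))$ on $(0,t]$;
- $H/F=\big(s_\theta(z)/s_\theta^X(x)+o(1)\big)G_0$.

So both $dH_X$ and $(H/F)\,dF$ are within $o(H_0(t))$ of $s_\theta(z)G_0\,dF_0$ in variation. The third measure is treated in the same way. By (7) and Fubini's theorem,
$$
|M_n(z,\theta)-\ell(z,\theta)|\le C_k'\int ne^{-nH_0/2}\,dA=C_k'\int_0^\infty\frac{n^2}2e^{-nh/2}\Big(\int_{\{H_0\le h\}}dA\Big)dh.
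$$
The inner integral is at most $Ch$, and is $o(h)$ as $h\to0$. Hence the right side is bounded by a constant depending only on $k$, and tends to zero as $n\to\infty$.

**Step 4: the coefficients.** Apply Cauchy's integral formula on the circle $|\theta|=1/(4\Lambda(z))$. It gives $|\alpha_n|\le C_k''\Lambda$ and $|\tilde\alpha_n|\le C_k''\Lambda^2$. It also shows that these coefficients converge to those of $\ell$:
$$
\alpha_n\to g^\circ,\qquad\tilde\alpha_n\to\tilde g^\circ-\tfrac12\big(g^2-g_X^2-g_Y^2\big)\qquad Q\text{-almost everywhere}.
$$
By dominated convergence, $a_n\to0$ and $b_n\to-\frac12\|g^\circ\|_2^2+\|g^\circ\|_2^2$. Hence $c_n\to1$. ∎

The criterion $a_n=0$ can often be checked by symmetry.

**Corollary 2.** *In Theorem 4, suppose that an isometry $\tau$ of $\mathbb R^p$ preserves $\mu$ and satisfies $g^\circ(\tau x,y)=-g^\circ(x,y)$. Then $a_n=0$ for all $n>k$, and*
$$
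\lim_{n\to\infty}\ \lim_{\theta\to0}\ \frac{\mathbb E_\theta\hat I_n}{I(P_\theta)}=1.
$$
*This holds in particular for standard bivariate Gaussians with correlation $\theta$.*

*Proof.* Applying $\tau$ to every $X_i$ preserves $\hat I_n$ and the law $Q^{\otimes n}$, and reverses the sign of $g^\circ(Z_1)$. So $a_n=-a_n$. For Gaussians, Mehler's expansion gives (15) with $g(x,y)=xy$, and we take $\tau x=-x$. ∎

### 5.3 Failure of the Conjectured Bound

Without such a symmetry, the linear term can be present at any given sample size.

**Theorem 5.** *Let $p=q=1$ and $1\le k\le n-2$. There is a family (15), with smooth compactly supported densities and fixed marginals, such that for some $c>0$,*
$$
\mathbb E_\theta\hat I_n=(c+o(1))\operatorname{sign}(\theta)\sqrt{I(P_\theta)}\qquad(\theta\to0).
$$
*There is also a law with $I>0$ and $\mathbb E\hat I_n=0$.*

*Proof.* We use the absolute value as the norm on both lines. Let $\mu_0$ have a smooth density supported in $[0,1]$, and let $\mu_1$ be its translate to $[3,4]$. For $0<\delta\le1/2$, put $\mu=\nu:=(1-\delta)\mu_0+\delta\mu_1$ and
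$$
P_\theta:=\mu\otimes\nu+\theta\,(\mu_1-\mu_0)\otimes(\mu_1-\mu_0),\qquad|\theta|\le\delta^2.
$$
Then (15) holds with a bounded $g=g^\circ\neq0$.

The coefficient $a_n$ is a polynomial in $\delta$, whose value at $\delta=0$ is $e_{11}-e_{10}-e_{01}+e_{00}$. Here $e_{ij}$ is the mean of $n\hat I_n$ when $Z_1\sim\mu_i\otimes\mu_j$ and the other points have law $\mu_0\otimes\mu_0$.

Corollary 1 gives $e_{00}=0$. It also shows that $\mathbb E\hat I_n=0$ under $((1-s)\mu_0+s\mu_1)\otimes\mu_0$ for all $s\in[0,1]$. Differentiating at $s=0$ gives $e_{10}=0$. Likewise $e_{01}=0$.

In $e_{11}$, the point $Z_1$ is at distance at least $2$ from the others in both coordinates, while their mutual distances are at most $1$. Since $k\le n-2$, leaving out $Z_1$ changes none of their radii or counts. So for $i\ge2$, the term $\xi_i$ exceeds its value in the reduced sample by $\psi(n)-\psi(n-1)=1/(n-1)$. The reduced values have mean zero by Corollary 1. So does $\xi_1$, because Corollary 1 holds for every centre. Hence $e_{11}=1$, and $a_n>0$ for small $\delta$. Theorem 4 gives the first claim.

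For the second claim, take a bounded $g'$ that is linearly independent of $g$ and has $g'_X=g'_Y=0$. For small $\theta>0$, the laws $(1+\theta(g\cos s+g'\sin s))Q$, $0\le s\le\pi$, all have $I>0$. The mean of $\hat I_n$ is continuous in $s$, positive at $s=0$ and negative at $s=\pi$. So it vanishes in between. ∎

Thus the relative bias is unbounded near independence, and the exponent $1/2$ in Theorem 3 is optimal for every $k\le n-2$.

## 6 Discussion on the Conditions

The condition $k_n/n\to0$ in Theorem 2 is necessary. If $k_n/n\ge c>0$ along a subsequence, then (2) bounds the estimator there by $1+\log(1/c)$, however large $I$ is.

Ties must also be broken somehow. If $X$ and $Y$ are constant and no noise is added, all counts are zero and $\hat I_n\to\infty$, although $I=0$. However, Theorem 2 requires no relation between $\sigma_n$ and the spacing of the data. If the amplitude is held fixed, the theorem applies to the perturbed law. The limit is then the mutual information of that law, which is at most $I(P)$ and tends to $I(P)$ as the amplitude decreases to zero.

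Atoms explain why we need an exact formula. Let $X$ be a fair coin, let $Y$ be uniform and independent of $X$, and let the noise be bounded with $\sigma_n=n^{-2}$. For fixed $k$, the count $n_{Y,i}$ is then bounded in probability. So the usual approximation of $\psi(n_{Y,i}+1)$ by $\log(nG(\varepsilon_i))$ is unavailable. Theorem 1 and Lemma 2 show that its errors nevertheless cancel in the mean.

## 7 Conclusions

We proved that the KSG estimator with vanishing tie-breaking noise is strongly consistent for every distribution, even with $k=1$. We also showed that its worst-case bias near independence has order $\sqrt I$, and we identified the smooth families along which it has order $I$. The constant in Theorem 3 depends on the dimension, and we do not know whether it must. It would also be useful to have a counterpart of Theorem 1 for the second estimator of Kraskov et al., which uses rectangles in place of balls.
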